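# A Short Convergence Proof for the Approximate Augmented Lagrangian Method for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Symmetric nonnegative matrix factorization (SymNMF) is a standard model for clustering. Liang's convergence theorem for the approximate augmented Lagrangian method states that, if the iterates are well defined and bounded, each of their limit points yields a stationary point of SymNMF. We give a short proof of this theorem that uses no estimate of function values and no comparison of the growth rates of the multiplier and the penalty parameter. A separate argument shows that well-defined iterates are always bounded, so the boundedness hypothesis can be dropped.

**Keywords:** Symmetric nonnegative matrix factorization; Augmented Lagrangian method; Bounded multipliers; Stationary point

## 1 Introduction

Nonnegative matrix factorization [7] reduces the dimension of a data set by approximating it with a product of two nonnegative factors of low rank. In clustering, the data form a symmetric similarity matrix $A\in\mathbb{R}^{n\times n}$ and the two factors are required to agree. The resulting model is

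$$\text{(SymNMF)}\qquad \min_{X\in\mathbb{R}^{n\times r},\,X\ge0} f(X)\triangleq\frac12\|A-XX^\top\|_F^2. \tag{1}$$

Projected gradient and Newton-like methods [6] treat (1) as it stands. Other methods introduce a second factor and draw the two together by a penalty [13] or by multipliers [10]. Liang [9] takes the last route. Adapting a scheme of Lu and Zhang [11], that paper applies an approximate augmented Lagrangian method (AALM) to

$$\min_{X,Y\in\mathbb{R}^{n\times r}}\frac12\|A-XY^\top\|_F^2+\delta_{\mathbb{R}^{n\times r}_+}(Y),\quad\text{s.t. } X-Y=0, \tag{2}$$

where $\delta_{\mathbb{R}^{n\times r}_+}$ is the indicator function of the nonnegative matrices. Its main result [9, Theorem 2] says that the limit points of a bounded sequence of iterates are Karush–Kuhn–Tucker (KKT) points of (2) and give stationary points of (1).

The main difficulty in such a theorem is to prove that limit points are feasible when the penalty parameter tends to infinity. Earlier arguments are mostly of two kinds. The first combines an upper bound on the augmented Lagrangian with control of the multiplier relative to the penalty parameter; see [1, 11] and [3, Lemma 3.1]. The proof in [9], which is the only previous proof of this theorem that we know, is of this kind. The second deduces bounded multipliers from a constraint qualification, and feasibility from bounded multipliers. The closest example is the analysis by Shi, Hong, Fu and Chang [12] of a method that increases the penalty at every iteration; see also [4].

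In this paper, we observe that Problem (2) needs neither the function value estimate nor an argument from a constraint qualification. Since $X$ is unconstrained in the subproblem, the inner stopping test is an explicit formula for the multiplier, and bounded iterates give bounded multipliers at once. This device is familiar from nonconvex alternating direction methods [5, 8], including one for SymNMF [10]. The formula also appears in [9, (8)], but is used there only after feasibility has been argued. Our simplification is to use it first. Feasibility then follows as in [12], together with the usual alternative for the penalty test [2, 9].

Our notation is as follows: 1) $X\ge0$ is meant entrywise; 2) $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, $\|X\|_F^2=\langle X,X\rangle$ and $\|X\|_\infty=\max_{i,j}|X_{i,j}|$; 3) $I_n$ is the identity matrix of order $n$; 4) the normal cone of $\mathbb{R}^{n\times r}_+$ at $Y\ge0$ is

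$$\mathcal N(Y)=\partial\delta_{\mathbb{R}^{n\times r}_+}(Y)=\{W\mid\langle W,Z-Y\rangle\le0\ \text{ for all } Z\ge0\}.$$

Section 2 recalls the method and gives the complete proof of the convergence theorem. Section 3, on which that proof does not depend, removes the boundedness hypothesis. Section 4 concludes.

## 2 The Approximate Augmented Lagrangian Method

Throughout the paper, $A$ is an arbitrary real symmetric matrix.

### 2.1 Algorithm

For a multiplier $\Lambda\in\mathbb{R}^{n\times r}$ and a penalty parameter $\rho>0$, put

$$\widehat{\mathcal L}_\rho(X,Y;\Lambda)=\frac12\|A-XY^\top\|_F^2+\langle\Lambda,X-Y\rangle+\frac\rho2\|X-Y\|_F^2.$$

Its partial gradients are

$$\begin{aligned}\nabla_X\widehat{\mathcal L}_\rho&=(XY^\top-A)Y+[\Lambda+\rho(X-Y)],\\ \nabla_Y\widehat{\mathcal L}_\rho&=(YX^\top-A)X-[\Lambda+\rho(X-Y)].\end{aligned} \tag{3}$$

---

**Algorithm 1** (AALM for (2), from [9])

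**Require:** $\epsilon_k\downarrow0$, $\tau\in[0,1)$, $\nu>0$, $\mu>1$, $\rho_0>0$, $X^0,Y^0\in\mathbb{R}^{n\times r}_+$, $\Lambda^0\in\mathbb{R}^{n\times r}$, and $\Upsilon\ge\max\{f(X^{\rm feas}),\widehat{\mathcal L}_{\rho_0}(X^0,Y^0;\Lambda^0)\}$ for some $X^{\rm feas}\ge0$.

For $k=1,2,\dots$:

**Step 1.** Find $X^k\in\mathbb{R}^{n\times r}$, $Y^k\ge0$ and $W^k\in\mathcal N(Y^k)$ with

$$\widehat{\mathcal L}_{\rho_{k-1}}(X^k,Y^k;\Lambda^{k-1})\le\Upsilon, \tag{4}$$

$$\max\{\|\xi_X^k\|_\infty,\|\xi_Y^k\|_\infty\}<\epsilon_{k-1}, \tag{5}$$

where $\xi_X^k=\nabla_X\widehat{\mathcal L}_{\rho_{k-1}}(X^k,Y^k;\Lambda^{k-1})$ and $\xi_Y^k=\nabla_Y\widehat{\mathcal L}_{\rho_{k-1}}(X^k,Y^k;\Lambda^{k-1})+W^k$.

**Step 2.** Set $\Lambda^k=\Lambda^{k-1}+\rho_{k-1}(X^k-Y^k)$.

**Step 3.** Writing $d_j=\|X^j-Y^j\|_\infty$, set

$$\rho_k=\begin{cases}\rho_{k-1}&\text{if } d_k\le\tau d_{k-1},\\ \max\{\mu\rho_{k-1},\|\Lambda^k\|_\infty^{1+\nu}\}&\text{otherwise.}\end{cases}$$

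---

**Remark 1** *Condition (5) is the inner stopping test as it is written out in [9, Remark 1(iii)] and used in the proof there. As in [9], we suppose that Step 1 is well defined, so that the algorithm generates an infinite sequence. Any inner solver may be used.*

### 2.2 Convergence

Following [9], we call $(X^*,Y^*)$ a KKT point of (2) if $X^*=Y^*\ge0$ and there are $\Lambda^*\in\mathbb{R}^{n\times r}$ and $W^*\in\mathcal N(Y^*)$ with

$$\Lambda^*=(A-X^*(Y^*)^\top)Y^*,\qquad W^*=(A-Y^*(X^*)^\top)X^*+\Lambda^*. \tag{6}$$

A matrix $X^*\ge0$ is a stationary point of (1) if $2(A-X^*(X^*)^\top)X^*\in\mathcal N(X^*)$.

**Theorem 2** ([9, Theorem 2]) *If a sequence $\{(X^k,Y^k)\}$ generated by Algorithm 1 is bounded, then each of its limit points $(X^*,Y^*)$ is a KKT point of (2), and $X^*$ is a stationary point of (1).*

**Proof.** By (3) and Step 2, the definitions of $\xi_X^k$ and $\xi_Y^k$ read

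$$\Lambda^k=(A-X^k(Y^k)^\top)Y^k+\xi_X^k, \tag{7}$$

$$W^k=(A-Y^k(X^k)^\top)X^k+\Lambda^k+\xi_Y^k, \tag{8}$$

and $\xi_X^k,\xi_Y^k\to0$ by (5).

By (7), $\{\Lambda^k\}$ is bounded, and hence so is $\rho_{k-1}d_k=\|\Lambda^k-\Lambda^{k-1}\|_\infty$. If Step 3 raises the penalty infinitely often, then $\rho_k\to\infty$, so $d_k\to0$. Otherwise $d_k\le\tau d_{k-1}$ for all large $k$, and again $d_k\to0$. Thus $X^*=Y^*\ge0$.

Along a subsequence converging to $(X^*,Y^*)$, (7) and (8) show that $\Lambda^k$ and $W^k$ converge to the matrices $\Lambda^*$ and $W^*$ defined by (6). For each $Z\ge0$, the inequality $\langle W^k,Z-Y^k\rangle\le0$ passes to the limit. So $W^*\in\mathcal N(Y^*)$, and $(X^*,Y^*)$ is a KKT point. Since $X^*=Y^*$, (6) gives $W^*=2(A-X^*(X^*)^\top)X^*$, so $X^*$ is stationary. ■

**Remark 3** *We compare this with the proof in [9].*

*(i) For unbounded $\{\rho_k\}$, that proof estimates $\|X^k-Y^k\|_F^2$ from (4) and then uses the limit $\|\Lambda^k\|_\infty/\rho_k\to0$, which it attributes to Step 3. However, Step 3 enforces $\rho_k\ge\|\Lambda^k\|_\infty^{1+\nu}$ only when the penalty is raised. At the other iterations the multiplier can move while the penalty stays fixed, so this limit needs a further argument. The proof above uses neither the estimate nor the limit.*

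*(ii) Condition (4), the point $X^{\rm feas}$ and the term $\|\Lambda^k\|_\infty^{1+\nu}$ play no part in our proof.*

## 3 Boundedness of the Iterates

In this section, we show that the boundedness hypothesis of Theorem 2 always holds. The idea is that the norm of the multiplier can increase only when the iterate lies in a fixed ball, where (7) bounds it. As in the analysis of the penalty model in [13], we control the two factors through their product and their difference.

**Proposition 4** *Every sequence $\{(X^k,Y^k,\Lambda^k)\}$ generated by Algorithm 1 is bounded.*

**Proof.** Define the constants $b=\sqrt{2nr}\,\epsilon_0$ and $c=\frac18\|2A+\rho_0I_n\|_F^2$. For $k\ge1$, write

$$P=X^k(Y^k)^\top,\qquad D=X^k-Y^k,\qquad s_k=\big(\|X^k\|_F^2+\|Y^k\|_F^2\big)^{1/2}.$$

The choices $Z=0$ and $Z=2Y^k$ in the definition of $\mathcal N(Y^k)$ give $\langle W^k,Y^k\rangle=0$. Take the inner product of (7) with $X^k$ and of (8) with $Y^k$, and add. By (5) and the Cauchy–Schwarz inequality,

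$$2\langle P-A,P\rangle+\langle\Lambda^k,D\rangle=\langle\xi_X^k,X^k\rangle+\langle\xi_Y^k,Y^k\rangle\le bs_k. \tag{9}$$

Taking squared norms in $\Lambda^{k-1}=\Lambda^k-\rho_{k-1}D$ and using $\rho_{k-1}\ge\rho_0$, we get

$$\langle\Lambda^k,D\rangle\ge\frac{\|\Lambda^k\|_F^2-\|\Lambda^{k-1}\|_F^2}{2\rho_{k-1}}+\frac{\rho_0}2\|D\|_F^2.$$

Moreover, $\|D\|_F^2=s_k^2-2\langle I_n,P\rangle$, and completing the square gives $2\|P\|_F^2-\langle2A+\rho_0I_n,P\rangle\ge-c$. Substituting these three relations into (9) yields

$$q(s_k)\le\frac{\|\Lambda^{k-1}\|_F^2-\|\Lambda^k\|_F^2}{2\rho_{k-1}},\qquad\text{where } q(s)=\frac{\rho_0}2s^2-bs-c. \tag{10}$$

Let $R$ be the larger root of $q$. If $\|\Lambda^k\|_F>\|\Lambda^{k-1}\|_F$, then $s_k\le R$ by (10), and (7) gives

$$\|\Lambda^k\|_F\le C\triangleq(\|A\|_F+R^2)R+b.$$

By induction, $\|\Lambda^k\|_F\le M\triangleq\max\{\|\Lambda^0\|_F,C\}$ for all $k$. Now (10) gives $q(s_k)\le M^2/(2\rho_0)$ for all $k\ge1$, so $\{s_k\}$ is bounded as well. ■

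**Corollary 5** *Every infinite sequence $\{(X^k,Y^k)\}$ generated by Algorithm 1 has a limit point. Each limit point $(X^*,Y^*)$ is a KKT point of (2), and $X^*$ is a stationary point of (1). This remains true if (4) is omitted from Step 1, if the maximum in Step 3 is replaced by $\mu\rho_{k-1}$, or both.*

**Proof.** Combine Proposition 4 with Theorem 2. Neither proof uses (4) or the second entry of the maximum. ■

## 4 Conclusion

We proved the convergence theorem of [9] by reading the boundedness of the multipliers from the inner stopping test. The same test also bounds the iterates. Hence, whenever the subproblems are solved to the accuracy (5), AALM has limit points and all of them yield stationary points of SymNMF, for any initial multiplier and any positive initial penalty parameter.

## References

[1] A. D. Adeoye, P. Latafat and A. Bemporad. A proximal augmented Lagrangian method for nonconvex optimization with equality and inequality constraints. arXiv:2509.02894. 2025.

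[2] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM Journal on Optimization*, 18(2008):1286–1309.

[3] E. G. Birgin, A. De Marchi and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697. 2026.

[4] E. G. Birgin, O. P. Ferreira, G. Haeser, J. G. Melo and L. F. Prudente. Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds. arXiv:2612.00257. 2026.

[5] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM Journal on Optimization*, 26(2016):337–364.

[6] D. Kuang, S. Yun and H. Park. SymNMF: nonnegative low-rank approximation of a similarity matrix for graph clustering. *Journal of Global Optimization*, 62(2015):545–574.

[7] D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401(1999):788–791.

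[8] G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM Journal on Optimization*, 25(2015):2434–2460.

[9] Y. Liang. An approximate augmented Lagrangian method for symmetric nonnegative matrix factorization. *International Journal of Nonlinear Science*, 33(2022):127–138.

[10] S. Lu, M. Hong and Z. Wang. A nonconvex splitting method for symmetric nonnegative matrix factorization: Convergence analysis and optimality. *IEEE Transactions on Signal Processing*, 65(2017):3120–3135.

[11] Z. Lu and Y. Zhang. An augmented Lagrangian approach for sparse principal component analysis. *Mathematical Programming*, 135(2012):149–193.

[12] Q. Shi, M. Hong, X. Fu and T.-H. Chang. Penalty dual decomposition method for nonsmooth nonconvex optimization. arXiv:1712.04767. 2017.

[13] Z. Zhu, X. Li, K. Liu and Q. Li. Dropping symmetry for fast symmetric nonnegative matrix factorization. In *Advances in Neural Information Processing Systems 31*, 5160–5170. 2018.
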